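# Large Batches Can Erase the Higher-Order Statistics in Mean-Field Microcanonical Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field microcanonical gradient descent generates $N$ samples at once by fitting their average energy to a target, and its entropy guarantee improves with $N$. We prove a limit to what large batches can achieve. We study the gradient flow from Gaussian noise in fixed dimension. The energy consists of statistics with bounded Hessians and of homogeneous polynomials of a common degree $m\ge3$. For almost every polynomial target satisfying a cone condition, as $N\to\infty$ on any finite time horizon, the batch meets the polynomial constraints while a typical sample evolves as if they had been deleted. For the variance, lag-one autocovariance and autocovariances of squares used in finance, the cone condition is automatic for series of length at least 42. When the two second-order targets are strictly feasible, the samples are then asymptotically Gaussian, uniformly over the entire descent. In a quartic example, optimal early stopping gives KL divergence $O(\log d)$ in dimension $d$ when $N=1$, but of order $d$ when $N\to\infty$.

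## 1 Introduction

A sampler can miss its target by producing too little variety or by producing the wrong kind of sample. The reverse Kullback–Leibler (KL) divergence of a model $q$ from the true distribution $p$ records both errors:
$$\mathcal D_{\rm KL}(q\,\|\,p)=-H(q)-\mathbb E_q[\log p(X)].$$
An entropy bound controls the first term. The second is usually judged by how well the samples fit a chosen set of statistics.

Let $\Phi$ be such a vector of statistics on $\mathbb R^d$, called the energy, and let $\alpha$ be its target. The microcanonical gradient descent model (MGDM) of Bruna and Mallat [2] starts from Gaussian noise and minimizes $\|\Phi(x)-\alpha\|^2$. Häggbom, Karlsmark and Andén [1] showed that this can waste entropy. Their mean-field model (MF–MGDM) fits only the batch mean $\overline\Phi(\boldsymbol x)=N^{-1}\sum_n\Phi(x^{(n)})$. In the limit of small steps, it is the flow
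$$\dot x^{(n)}=J_\Phi^\top(x^{(n)})\big(\alpha-\overline\Phi(\boldsymbol x)\big),\qquad x^{(n)}(0)=z^{(n)}, \tag{1}$$
with independent $z^{(n)}\sim q_0$. The MGDM is the case $N=1$. For Lipschitz energies with Lipschitz gradients, [1, Theorem 4.1] gives an entropy bound with a loss term that decays as $1/N$.

We show that taking $N$ large can destroy the likelihood fit while the batch still matches its target. For polynomial statistics of degree at least three, particles in the Gaussian tail move much faster than the rest, and they can satisfy the constraint for the whole batch. We identify the resulting limit of (1), for one homogeneous degree and almost every target satisfying a cone condition. It is the mean-field descent for the energy *with those statistics removed*. The remaining statistics need only have bounded Hessians, and they may start far from their targets.

This gives a KL lower bound that early stopping cannot avoid. It applies to the statistics that [1] uses for financial data, where the limiting law is Gaussian and does not depend on the target's volatility clustering.

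Section 2 reviews earlier work, and Section 3 solves an example. Section 4 states the limit theorem and the KL bound, which Section 5 applies to financial time series. The main proofs are in the appendices.

## 2 Related work

Bruna and Mallat [2] observed that the MGDM need not have maximum entropy. Moment guided diffusion [3] addresses this by adding noise, with convergence proved for a regularized dynamics with bounded statistics. The failure studied here is of a different kind, because the limiting law does not even satisfy the moment constraints.

Concentration of a constraint on a few outliers is known at equilibrium. Examples are the anomalous maximum entropy problem [4, Chapter 12] and Chatterjee's localization theorem [5]. There, no macrocanonical distribution exists. Our result concerns the dynamics, and Section 3 shows that it can occur even when the macrocanonical distribution exists and is log-concave.

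Mean-field limits of particle descents were studied by Chizat and Bach [6] and Arbel et al. [7], under regularity assumptions that exclude our setting. In tensor decomposition, components are known to emerge one at a time from small initializations [9, 10]. Wang et al. [8] analyze a modified algorithm with re-initialization by arguing that a persistent residual would make one component grow too much. Lemma D.1 uses the same kind of contradiction. Our task is to control the unmodified flow while the other statistics continually change what the outliers must supply.

The geometric arguments are modelled on the theory of asymptotic critical values [11] and on the generic finiteness of critical points of distance functions [12]. We also use similarity variables as in [13], Ważewski's shooting method and Riesz's rising sun argument.

## 3 Fitting the target with outliers

### 3.1 An illustrative example

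Take $\Phi(x)=\|x\|^4$, $q_0=\mathcal N(0,\mathrm I_d)$ and $\alpha=4d^2$. The macrocanonical distribution is the log-concave law $p(x)\propto\exp(-d\|x\|^4/(4\alpha))$. The solution of (1) is
$$x^{(n)}(t)=\frac{z^{(n)}}{\sqrt{1-\beta(t)\|z^{(n)}\|^2}},\qquad \beta(t)=8\int_0^t(\alpha-\overline\Phi). \tag{2}$$
All particles share the clock $\beta$, which must stay below $1/\max_n\|z^{(n)}\|^2\sim1/(2\log N)$. The largest particle therefore stops the descent before a typical one has moved appreciably.

### 3.2 KL divergence

Write $\overline q_t^N$ for the law of the batch at time $t$.

**Proposition 3.1.** *In this example, the following hold.*

1. *For $N=1$, $\inf_t\mathcal D_{\rm KL}(\overline q_t^1\|p)=O(\log d)$ as $d\to\infty$.*
2. *For fixed $d$, $\inf_tN^{-1}\mathcal D_{\rm KL}(\overline q_t^N\|p^{\otimes N})\to\mathcal D_{\rm KL}(q_0\|p)$ as $N\to\infty$. This limit is $(\log4-\frac34)\frac d4+o(d)$.*
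3. *For fixed $d$, the final energy of the largest particle, divided by $N$, tends in probability to the entire deficit $\alpha-\mathbb E_{q_0}\Phi$.*

The proof is in Appendix A. With several statistics there is no common clock. The residual can change direction, and the energies of outliers can cancel. The next section covers this situation.

## 4 The large-batch limit

### 4.1 The model

Let $q_0$ be a nondegenerate centered Gaussian. Write $\Phi=(P,\Psi)$ and $\alpha=(\alpha_P,\alpha_\Psi)$, and assume:

- The $K\geq1$ components of $P$ are homogeneous polynomials of one degree $m\ge3$.
- $\Psi$ is $C^2$ with bounded second derivatives. It may be absent.
- No nontrivial linear combination of the components of $\Phi$ is constant.

Define
$$w=\alpha_P-\overline P(\boldsymbol x),\qquad u=\alpha_\Psi-\overline\Psi(\boldsymbol x),\qquad U(t)=\int_0^t\|w\|.$$
The flow exists for all time, since
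$$\frac{d}{dt}\big(\|w\|^2+\|u\|^2\big)=-\frac2N\sum_n\|\dot x^{(n)}\|^2. \tag{3}$$

The *reduced descent* is the mean-field flow for $\Psi$ alone:
$$\dot X_t(z)=J_\Psi^\top(X_t(z))\,u^*(t),\qquad u^*(t)=\alpha_\Psi-\mathbb E_{q_0}\Psi(X_t),\qquad X_0(z)=z.$$
It is globally well posed, by the usual contraction argument and the monotonicity of $\|u^*\|$. Its law $q_t^*$ does not depend on $\alpha_P$. It leaves the polynomial deficit
$$b(t)=\alpha_P-\mathbb E_{q_0}P(X_t),$$
which is a $C^1$ curve. Outliers can supply any vector in the convex cone $\mathcal C$ generated by $P(\mathbb R^d)$. If $m$ is odd, then $\mathcal C=\mathbb R^K$.

### 4.2 Limit theorem

**Theorem 4.1.** *Fix $\Phi$, $q_0$, $\alpha_\Psi$ and $0<T<\infty$. For Lebesgue-almost every $\alpha_P$ such that $b(t)\in\operatorname{int}\mathcal C$ on $[0,T]$, the following hold as $N\to\infty$.*

1. *For every $t_0\in(0,T)$, the quantities*
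$$U(T),\qquad \sup_{t_0\le t\le T}\|\overline P(\boldsymbol x(t))-\alpha_P\|,\qquad \sup_{t\le T}\|x^{(1)}(t)-X_t(z^{(1)})\|$$
*tend to zero in probability.*
2. *If $\int_0^\infty\|u^*\|<\infty$ and $b(t)\in\operatorname{int}\mathcal C$ for all $t\geq0$, then part 1 holds with $T=\infty$. With probability tending to one, $\overline\Phi(\boldsymbol x(t))\to\alpha$ as $t\to\infty$.*
3. *Suppose $\Psi$ is absent or $\mathbb E_{q_0}\Psi=\alpha_\Psi$, and put $\tau=(\log N)^{-(m-2)/2}$. There are constants $c,C>0$ such that, with probability tending to one,*
$$c\tau\le U(\infty)\le C\tau,\qquad \sup_{t\ge0}\|x^{(1)}(t)-z^{(1)}\|\le C\tau(1+\|z^{(1)}\|)^{m-1}.$$
*The order $\tau$ of the displacement is attained.*

The proof rests on two facts. First, existing outliers remove the residual rapidly unless they are close to a critical configuration, and for generic targets such configurations confine the residual to a few directions. Second, the residual cannot persist in one of those directions, since it would accelerate more tail particles than (3) allows. Appendices B–E give the details.

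### 4.3 Theoretical KL bound

**Corollary 4.2.** *Under the assumptions of Theorem 4.1(2), $q_t^*$ has a weak limit $q^*_\infty$, and every probability distribution $p$ satisfies*
$$\liminf_{N\to\infty}\ \inf_{t\ge0}\ \frac1N\mathcal D_{\rm KL}(\overline q_t^N\|p^{\otimes N})\ \ge\ \min_{t\in[0,\infty]}\mathcal D_{\rm KL}(q_t^*\|p).$$
*In the setting of part 3, the infimum on the left converges to $\mathcal D_{\rm KL}(q_0\|p)$.*

*Proof.* Integrability of $u^*$ makes $X_t$ converge. By superadditivity of relative entropy against a product measure, the normalized divergence is at least that of one particle. Any sequence $t_N$ has a subsequence tending to some $t\in[0,\infty]$. Along it, the law of $x^{(1)}(t_N)$ converges weakly to $q_t^*$, and lower semicontinuity gives the bound. In part 3 we have $q_t^*=q_0$, and $t=0$ attains the bound. ∎

## 5 Financial time series

The real-data experiments in [1, Section 5.2] use the variance, the lag-one autocovariance, and the autocovariances of the squared series at lags $1,\dots,20$. We take the standard estimators
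$$\Psi(x)=\frac1d\Big(\sum_ix_i^2,\ \sum_{i\ge2}x_ix_{i-1}\Big),\qquad P_\ell(x)=\frac1d\sum_{i=1}^{d-\ell}\xi_i\xi_{i+\ell},\quad \ell\le K,$$
where $\xi_i=x_i^2-\|x\|^2/d$.

**Corollary 5.1.** *Let $d\ge2K+2$ and $q_0=\mathcal N(0,\sigma^2\mathrm I_d)$. Let $\alpha_\Psi=(\alpha_1,\alpha_2)$ be strictly feasible, meaning $|\alpha_2|<\alpha_1\cos\frac{\pi}{d+1}$. Then Theorem 4.1(2) holds for almost every $\alpha_P\in\mathbb R^K$, and every $q_t^*$ is Gaussian. In particular, the bound of Corollary 4.2 is strictly positive for every non-Gaussian $p$.*

*Proof.* Every zero-sum vector occurs as $\xi$. The choices $\xi=e_1-e_{1+\ell}$ and $\xi=e_1+e_{1+\ell}-2e_d$ give $P=-e_\ell/d$ and $P=e_\ell/d$. Hence $\mathcal C=\mathbb R^K$, and the independence assumption follows.

Write $\Psi(x)=(x^\top x,x^\top Ax)/d$, where the symmetric matrix $A$ has eigenvalues $\lambda_j=\cos\frac{\pi j}{d+1}$. Then $X_t(z)=e^{\beta_1\mathrm I+\beta_2A}z$, where
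$$\dot\beta=\frac2d u^*=-\frac2d\nabla F(\beta),\qquad F(\beta)=\frac{\sigma^2}{2d}\sum_je^{2(\beta_1+\beta_2\lambda_j)}-\alpha_\Psi\cdot\beta.$$
The Hessian of $F$ is positive definite. Strict feasibility makes $\alpha_\Psi$ a combination of the vectors $(1,\lambda_j)$ with positive coefficients, so $F$ is coercive. Thus $\beta$ converges and $u^*$ decays exponentially. ∎

The batch therefore reproduces the requested autocovariances of squares, while the limiting law of a sample does not depend on them.

## 6 Limitations

Theorem 4.1 concerns the gradient flow. Part 1 passes to the discrete algorithm when the step size is small enough in terms of $N$, but we do not treat a fixed step size. The dimension is fixed and the constants are not explicit, so the theorem does not quantify the effect at the batch sizes used in [1]. We also leave open exceptional targets, deficits outside the cone, and mixtures of several degrees above two. The theorem does not indicate any failure for scattering energies, which grow at most quadratically.

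## 7 Conclusions

Under the assumptions of Theorem 4.1, the large-batch limit of MF–MGDM discards the polynomial statistics, although the batch loss reports a fit. The benefit of large $N$ found in [1] therefore cannot extend to a KL guarantee for general polynomial energies. For such energies, the distribution of $\Phi$ across the batch should be checked along with its mean.

## A Appendix – Proof of Proposition 3.1

**Part 1.** Put $\xi=\log(\|x\|^4/\alpha)$ and $\psi(\xi)=e^\xi-1-\xi$. Under $p$, the density of $\xi$ is $Z_d^{-1}e^{-d\psi/4}$. By rotational symmetry,
$$\mathcal D_{\rm KL}(\overline q_t^1\|p)=-H(\xi_t)+\tfrac d4\,\mathbb E\psi(\xi_t)+\log Z_d. \tag{4}$$
Stirling's formula gives $|\log Z_d|+|H(\xi_0)|=O(\log d)$.

After rescaling time, $\dot\xi=f(\xi):=e^{\xi/2}-e^{3\xi/2}$, so $\xi_t$ moves monotonically towards zero. Hence $f'(\xi_t)\ge-\frac32(1+e^{3\xi_0/2})$, and the change of variables formula gives $H(\xi_t)\ge H(\xi_0)-Ct$, uniformly in $d$.

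Outside an event of probability at most $2e^{-cd}$, we have $\xi_0\in[-2,0]$ and thus $|\xi_t|\le2e^{-ct}$. On that event, use $\psi(\xi_t)\le\psi(\xi_0)$ and $\mathbb E\psi(\xi_0)^2\le C$. Taking $t=C\log d$ in (4) proves the claim.

**Part 2.** Let $R_n=\|z^{(n)}\|^2$ and $R=\max_nR_n$, so that $R/(2\log N)\to1$ in probability. With probability tending to one, $\overline\Phi(\boldsymbol z)<\alpha$. Then $\beta$ increases to the unique root in $(0,1/R)$ of
$$\frac1N\sum_n\frac{R_n^2}{(1-\beta R_n)^2}=\alpha. \tag{5}$$
By (2), $\sup_t\|x^{(1)}(t)-z^{(1)}\|\to0$ in probability. The proof of Corollary 4.2 now gives the limit. Its value follows from (4) and $\mathbb E\psi(\xi_0)\to\log4-\frac34$.

**Part 3.** In (5), the terms with $R_n\le R/2$ equal $R_n^2(1+O(R_n/R))$, so they contribute $\mathbb ER_1^2+o(1)$. The hazard rate of $\chi_d^2$ is bounded at infinity. Hence, with probability tending to one, the two largest $R_n$ differ by at least $N^{-1/10}$. There are at most $N^{1/2+o(1)}$ terms with $R/2<R_n<R$, each at most $R^4N^{1/5}$, so these contribute $o(1)$. The largest particle supplies the rest. ∎

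## B Appendix – Critical configurations of outliers

Let $\mathcal M$ be the set of triples $(w,v,g)$ with $w\in\mathbb R^K$ and
$$v=\sum_jP(y_j),\qquad g=\sum_j\|y_j\|\,\|\nabla(w\cdot P)(y_j)\|$$
for some finite family $y_j\in\mathbb R^d$. Both summands are homogeneous of degree $m$ in $y_j$, so positive weights can be absorbed into the points. By Carathéodory's theorem, $K+1$ points suffice. Thus $\mathcal M$ is semialgebraic. Define
$$\Lambda=\{(w,v):(w,v,0)\in\operatorname{cl}\mathcal M\},$$
$$\mathcal Z=\{v:(w,v)\in\Lambda\text{ for some unit }w\},\qquad \mathcal W(b)=\{w:(w,b-w)\in\Lambda\}.$$
These sets are closed and semialgebraic, and $\Lambda$ is stable under real scaling of $w$. Euler's identity gives $|w\cdot v|\le g/m$, so $w\cdot v=0$ on $\Lambda$.

We use semialgebraic choice, generic smoothness and stratification [14], together with the following form of the Puiseux theorem with parameters [15].

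> Let $f(\sigma,\varepsilon)$ be semialgebraic on $O\times(0,\varepsilon_0)$, with $O\subset\mathbb R^j$ open. For $\sigma_0$ in a dense open subset of $O$, near $(\sigma_0,0)$ either $f\equiv0$ or $f=\varepsilon^rh(\sigma,\varepsilon^{1/l})$. Here $r\in\mathbb Q$, $l\in\mathbb N$, and $h$ is analytic with $h(\sigma_0,0)\ne0$.

Near such a point, $\|\partial_\sigma f\|\le C|f|$ and $|\partial_\varepsilon f|\le C|f|/\varepsilon$.

**Lemma B.1.** *Every semialgebraic $C^1$ curve $(w(\sigma),v(\sigma))$ in $\Lambda$ satisfies $w\cdot v'=0$.*

*Proof.* Choose semialgebraic $\tilde w(\sigma,\varepsilon)$ and $y_j(\sigma,\varepsilon)$ whose triple in $\mathcal M$ is within $\varepsilon$ of $(w(\sigma),v(\sigma),0)$. Put $\Delta=\sum_jP(y_j)-v(\sigma)$. Apply the Puiseux theorem to each coordinate of $\Delta$ and of the $y_j$. For a dense set of $\sigma$, we get $\|\partial_\sigma\Delta\|\le C\varepsilon$ and $\|\partial_\sigma y_j\|\le C\|y_j\|$ as $\varepsilon\to0$. Hence
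$$\tilde w\cdot(v'+\partial_\sigma\Delta)=\sum_j\nabla(\tilde w\cdot P)(y_j)\cdot\partial_\sigma y_j=O(\varepsilon).$$
Let $\varepsilon\to0$, and extend to all $\sigma$ by continuity. ∎

**Lemma B.2.**

(a) *$\dim\mathcal Z\le K-1$.*

(b) *For almost every $b$, the set $\mathcal W(b)$ is finite and its elements have distinct norms.*

(c) *Outside a closed semialgebraic set of dimension at most $K-2$, which is empty if $K=1$, every $b_0\in\mathcal Z$ has the following properties. Near $b_0$, the set $\mathcal Z$ is a smooth hypersurface. Every $w$ with $(w,b_0)\in\Lambda$ is normal to it. There is $C$ such that*
$$\|w\|\operatorname{dist}(v,\mathcal Z)\le Cg\quad\text{for all }(w,v,g)\in\mathcal M\text{ with }v\text{ near }b_0. \tag{6}$$

*Proof.* (a) Otherwise, on some open set there is a semialgebraic $C^1$ choice of unit vectors $w(v)$ with $(w(v),v)\in\Lambda$. Lemma B.1 makes $w(v)$ orthogonal to every direction, which is impossible.

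(b) By Lemma B.1, a semialgebraic $C^1$ choice $w(b)\in\mathcal W(b)$ on an open set satisfies $w=\nabla(\frac12\|w\|^2)$. Two choices with equal norms therefore coincide. So the set of $b$ admitting distinct elements of equal norm has empty interior, and is null.

Likewise, no choice has constant nonzero norm. Hence $\{(b,\|w\|):w\in\mathcal W(b)\}$ has empty interior in $\mathbb R^{K+1}$. Its dimension is at most $K$, so almost every fiber is finite.

(c) The hypersurface property follows from stratification. The other two properties fail on semialgebraic sets, so it suffices to show that neither fails throughout an open piece of the hypersurface. For normality, this follows from Lemma B.1, applied to a smooth choice of non-normal $w$.

Now work on a piece where normality holds. Take a semialgebraic analytic parametrization $v_0(\sigma)$ and either unit normal $\omega(\sigma)$. Put
$$f(v)=\min\big(1,\ \inf\{g:(w,v,g)\in\mathcal M,\ \|w\|=1\}\big).$$
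Apply the Puiseux theorem to $f(v_0(\sigma)+\varepsilon\omega(\sigma))$. For $\sigma_0$ in a dense open set, this function is either at least $\varepsilon/C$ near $(\sigma_0,0)$, or is $o(\varepsilon)$ at $\sigma_0$. The first alternative, for both normals, gives (6).

In the second alternative, choose semialgebraic unit vectors $w(\varepsilon)$ and points $y_j(\varepsilon)$ with $\sum_jP(y_j)=v_0+\varepsilon\omega$ and $g=o(\varepsilon)$. By normality, $|w(\varepsilon)\cdot\omega|\to1$. But differentiating in $\varepsilon$ and using $\|y_j'\|\le C\|y_j\|/\varepsilon$ gives $w\cdot\omega=O(g/\varepsilon)\to0$, a contradiction. ∎

## C Appendix – Separating the bulk from the outliers

From now on, put $k=m-2$ and $\tau=(\log N)^{-k/2}$. Constants may depend on $\Phi,q_0,\alpha,T$, and $N$ is large. We work on the event that
$$\frac1N\sum_ne^{c\|z^{(n)}\|^2}\le C,\qquad \sup_{t\le T}\Big\|\frac1N\sum_nf(X_t(z^{(n)}))-\mathbb Ef(X_t)\Big\|\le N^{-1/4} \tag{7}$$
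for $f=\Phi$ and $f=J_PJ_\Psi^\top$. Its probability tends to one. For the second bound, the initial error and the integral of the norm of its time derivative both have expectation $O(N^{-1/2})$.

On this event, (3) gives a constant $E\ge1$ with
$$\|w\|^2+\|u\|^2\le E,\qquad \frac1N\sum_n\int_0^\infty\|\dot x^{(n)}\|^2\le E. \tag{8}$$
Regard $w$ and $u$ as given functions of time. Every particle solves
$$\dot x=\nabla(w\cdot P)(x)+\nabla(u\cdot\Psi)(x). \tag{9}$$
On a ball of radius $R$, this field has Lipschitz constant at most $C(1+\|w\|R^k)$, and it is bounded at the origin. Grönwall's inequality and continuation give constants $c_0>0$, $C_0\ge1$ with the following property.

**(G)** Suppose $t\le T$, $R\ge1$ and $U(t)R^k\le c_0$. Every solution of (9) that meets the ball of radius $R$ during $[0,t]$ exists on that whole interval, and $1+\|x\|$ varies by a factor of at most $C_0$. The distance between two such solutions also varies by a factor of at most $C_0$.

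For a threshold $\theta$, define the outliers $S=\{n:\|z^{(n)}\|>\theta^{-1/(2k)}\}$. With $A_n=\nabla(w\cdot P)(x^{(n)})$, put
$$v=\frac1N\sum_SP(x^{(n)}),\qquad g=\frac1N\sum_S\|x^{(n)}\|\|A_n\|,$$
$$s^2=\frac1N\sum_S(1+\|x^{(n)}\|^2),\qquad a^2=\frac1N\sum_{n=1}^N\|A_n\|^2,\qquad V=U+\theta^2.$$
Then $(w,v,g)\in\mathcal M$. Cauchy–Schwarz and $\dot s\le a+Cs$ give
$$g\le sa,\qquad s(t)\le C\Big(s(t_1)+\int_{t_1}^ta\Big)\quad(t_1\le t\le T). \tag{10}$$

**Lemma C.1.** *There are $\theta_0,C>0$ such that, for all $\theta\in[\tau,\theta_0]$ and all $t\le T$ with $U(t)\le\theta$,*
$$\|x^{(n)}(t)-X_t(z^{(n)})\|\le CV(1+\|z^{(n)}\|)^{m-1}\quad(n\notin S), \tag{11}$$
$$s^2+\|u-u^*\|+\|w+v-b\|\le CV, \tag{12}$$
$$\tfrac{d}{dt}\|w\|^2\le-a^2+2w\cdot\dot b+CV. \tag{13}$$

*Proof.* For small $\theta_0$, (7) gives $N^{-1}\sum_S(1+\|z^{(n)}\|)^{2m}\le\theta^2$, and (G) applies to every particle outside $S$. Those particles contribute a bounded amount to $\overline P$, so $v$ is bounded by (8). Euler's identity gives $\frac d{dt}s^2\le2m\,w\cdot v+Cs^2$, and therefore $s^2\le CV$.

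For $n\notin S$, Grönwall's inequality yields
$$\|x^{(n)}-X_t(z^{(n)})\|\le C(1+\|z^{(n)}\|)^{m-1}\Big(U+\int_0^t\|u-u^*\|\Big).$$
The outliers contribute at most $Cs^2$ to $\overline\Psi$. With (7), this gives $\|u-u^*\|\le CV+C\int_0^t\|u-u^*\|$. Another application of Grönwall's inequality proves $\|u-u^*\|\le CV$, and hence (11). Averaging $P$ over $n\notin S$ completes (12).

Finally,
$$\tfrac d{dt}\|w\|^2=-2a^2-\frac2N\sum_nA_n\cdot J_\Psi^\top(x^{(n)})u.$$
The terms in $S$ contribute at most $Cas\le a^2+CV$. By (7), (11) and (12), the others contribute $2w\cdot\dot b+O(V)$, because $\dot b=-\mathbb E[J_PJ_\Psi^\top(X_t)]u^*$. ∎

In particular, $\frac d{dt}\|w\|^2\le C$. For $t\geq t_0>0$, the norm of $w$ is therefore at least $\|w(t)\|/2$ on a preceding interval of length $c_{t_0}\|w(t)\|^2$. Thus
$$\|w(t)\|\le C_{t_0}U(t)^{1/3}\qquad\text{if }t_0\le t\le T\text{ and }U(t)\le\theta_0. \tag{14}$$

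## D Appendix – The residual cannot persist in one direction

**Lemma D.1.** *Let $\omega\in\mathbb R^K$ be a unit vector such that $Q=\omega\cdot P$ is positive somewhere, and let $\kappa\in(0,1)$. Write $w_\perp=w-(w\cdot\omega)\omega$. There are $\varepsilon\in(0,1)$ and $H>0$ such that, with probability tending to one, no $\theta\in[H\tau,\varepsilon]$ and $0\le t_1<t_2\le T$ satisfy all of*
$$t_2-t_1\le\varepsilon,\qquad U(t_1)\le\varepsilon\theta,\qquad U(t_2)\le\theta,$$
$$\int_{t_1}^{t_2}\|w_\perp\|\le\varepsilon\theta,\qquad \int_{t_1}^{t_2}w\cdot\omega\ge\kappa\theta.$$

*Proof.* We show that these conditions contradict (8).

**Similarity variables.** The function
$$f=w\cdot\omega-\tfrac\kappa6\big(\|w\|+\|w_\perp\|/\varepsilon+\theta\big)$$
has integral at least $\kappa\theta/2$ over $[t_1,t_2]$. Let $t_*$ be the first maximizer of $\int_{t_1}^tf$ on this interval, and put $r(t)=\int_t^{t_*}w\cdot\omega$. Then $r\le\theta$, $r(t_1)\ge\kappa\theta/2$, and
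$$\int_t^{t_*}\big(\|w\|+\|w_\perp\|/\varepsilon+\theta\big)\le\frac6\kappa r(t)\qquad(t_1\le t<t_*). \tag{15}$$
Set $\sigma(t)=\log(r(t_1)/r(t))$. This need not be monotone, but it tends to infinity as $t\uparrow t_*$. Let $T_j$ be the first time that $\sigma=j$.

In the variable $y=r^{1/k}x$, equation (9) becomes
$$\dot y=\dot\sigma F(y)+G(t,y),\qquad F(y)=\nabla Q(y)-y/k,$$
where
$$G=r^{-1}\nabla(w_\perp\cdot P)(y)+r^{1/k}\nabla(u\cdot\Psi)(r^{-1/k}y).$$
On $[T_j,T_{j+1}]$ we have $r\ge r(T_j)/e$. By (15), the integral of $|\dot\sigma|$ over this interval is at most $L=6e/\kappa$. On any fixed ball, the $C^1$ norm of $G(t,\cdot)$ is at most $C(1+\|w_\perp\|/r)$, and its integral over the interval is $O(\varepsilon)$.

Let $\varphi_\sigma$ be the flow of $F$, and let $\Theta_j$ be the map taking $y(T_j)$ to $y(T_{j+1})$. Apply Grönwall's inequality to the equation and its linearization. On any fixed compact set where $\varphi_\sigma$ exists for $|\sigma|\le L$, it gives
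$$\|\Theta_j-\varphi_1\|_{C^1}=O(\varepsilon),\quad\text{uniformly in }j. \tag{16}$$

**The unperturbed flow.** Let $\lambda>0$ be the maximum of $Q$ on the unit sphere. In the coordinates $\hat y=y/\|y\|$ and $\zeta=\|y\|^{-k}/(km\lambda)$, the flow of $F$ is
$$\zeta'=\zeta-Q(\hat y)/\lambda,\qquad \hat y'=\|y\|^k\nabla_{\rm sph}Q(\hat y).$$
The compact set $Y=\{\zeta=1,\ Q(\hat y)=\lambda\}$ consists of fixed points. On $Y$, the Hessian of $Q$ has radial eigenvalue $(m-1)/k$. By maximality, its tangential eigenvalues are at most $1/k$. Hence $J_F\preceq\mathrm I$ and $\|J_{\varphi_1}\|\le e$ on $Y$.

Put
$$B=\{|\zeta-1|\le2\delta,\ Q(\hat y)\ge(1-\delta)\lambda\},$$
and let $B'$ be its closed $\delta$-neighborhood. Choose $\delta>0$ small, with $(1-\delta)\lambda$ not a critical value of $Q$ on the sphere, so that on $B'$:

- the flow exists for $|\sigma|\le L$;
- $\|J_{\varphi_1}\|<e^{1+1/k}$;
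- the values of $\|y\|$ differ by a factor of at most $e^{1/(2k)}$.

Since $Q(\hat y)$ is nondecreasing along the flow, and strictly increasing at regular values, $\varphi_1(B)\subset\{Q(\hat y)>(1-\delta)\lambda\}$. Along these trajectories, $(\zeta-1)'-(\zeta-1)\in[0,\delta]$. So $\varphi_1$ sends the face $\zeta=1+2\delta$ into $\{\zeta\ge1+2e\delta\}$, and the face $\zeta=1-2\delta$ into $\{\zeta\le1-(e+1)\delta\}$.

By (16), for small $\varepsilon$, every $\Theta_j$ satisfies the same angular inclusion and derivative bound, and sends each face strictly beyond itself.

**Shooting.** Any path in $B$ joining the two faces now has a subpath whose image under $\Theta_j$ lies in $B$ and joins the faces. Fix
$$\nu=\frac1{4d+2},\qquad j_*=\lfloor\nu\log N\rfloor,\qquad \rho=\delta e^{-(1+1/k)j_*}.$$
By induction, each radial segment of $B$ contains a point whose first $j_*$ iterates lie in $B$. By the derivative bound, all points within $\rho$ of it have their first $j_*$ iterates in $B'$. Varying the direction gives at least $c\rho^{-(d-1)}$ disjoint such balls.

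Consider a solution with $y(t_1)$ in one of these balls. Between $T_{j_*-1}$ and $T_{j_*}$, its norm $\|x\|=r^{-1/k}\|y\|$ increases by at least $ce^{j_*/k}$. By (15), this takes time at most $6r(T_{j_*-1})/(\kappa\theta)\le Ce^{-j_*}$. Therefore
$$\int\|\dot x\|^2\ge ce^{(1+2/k)j_*}. \tag{17}$$

**Counting particles.** The centers of the balls correspond to $\|x(t_1)\|\le C\theta^{-1/k}$. Since $U(t_1)\le\varepsilon\theta$, property (G) applies for small $\varepsilon$. The preimages of the balls at time zero thus contain disjoint balls of radius $\rho/C_0$, all within
$$\|z\|\le C\theta^{-1/k}\le CH^{-1/k}\sqrt{\log N}.$$
Choose $H$ so that the density of $q_0$ is at least $cN^{-\nu/(2k)}$ in this region.

Each of these balls contains a cube from a deterministic grid of side $c\rho$. The region contains at most $N$ cubes. Each has expected particle count at least $c\rho^dN^{1-\nu/(2k)}\ge cN^{1/2}$. By the Chernoff and union bounds, with probability tending to one, every cube contains at least half its expected count. This event does not depend on $\theta,t_1,t_2$.

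A fraction at least $c\rho N^{-\nu/(2k)}$ of the particles therefore satisfies (17), and
$$\frac1N\sum_n\int\|\dot x^{(n)}\|^2\ge ce^{j_*/k}N^{-\nu/(2k)}\ge cN^{\nu/(2k)}.$$
This contradicts (8) for large $N$. ∎

## E Appendix – Proof of Theorem 4.1

### E.1 Generic targets

Changing $\alpha_P$ translates the $C^1$ curve $b$. For almost every $\alpha_P$:

- Lemma B.2(b) holds at $b(0)$, and $b(0),b(T)\notin\mathcal Z$;
- the curve avoids the exceptional set of Lemma B.2(c);
- the curve meets $\mathcal Z$ transversally.

The first two statements follow by counting dimensions. The third is Sard's theorem for $(t,v)\mapsto v+\mathbb EP(X_t)$, a $C^1$ map between manifolds of dimension $K$. Since $\mathcal Z$ is closed, there are finitely many crossing times. Fix such a target.

### E.2 The initial layer

*Claim. For every $\delta>0$ there is $C_\delta$ such that, with probability tending to one, $\|w(t)\|\le\delta$ at some time $t\le C_\delta\tau$.*

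Write $\mathcal W=\mathcal W(b(0))$. Each nonzero $w_*\in\mathcal W$ satisfies $w_*\cdot b(0)=\|w_*\|^2>0$. Since $b(0)\in\mathcal C$, the polynomial $w_*\cdot P$ is positive somewhere. So Lemma D.1 applies to each of the finitely many directions $w_*/\|w_*\|$, with $\kappa=1/2$.

Take $\varepsilon'\in(0,\delta)$ small compared with the gaps between the norms in $\mathcal W$, and with each product $\varepsilon\|w_*\|$ supplied by that lemma. By compactness, there is $\eta>0$ such that, for triples in $\mathcal M$ with $\|w\|^2\le E$,
$$g\le\eta\ \text{ and }\ \|w+v-b(0)\|\le\eta\quad\Longrightarrow\quad\operatorname{dist}(w,\mathcal W)\le\varepsilon'. \tag{18}$$

Fix a large integer $M$. Put $h_j=M^j\tau$ for $0\le j\le M$, and use Lemma C.1 with $\theta=\sqrt E\,h_M$. By (12), the second condition of (18) holds throughout $[0,h_M]$ for large $N$.

By (13), the function $\|w\|^2-Ct$ decreases at rate at least $a^2$. Its total decrease on $[0,h_M]$ is at most $2E$. So for some $h=h_j$ with $j\geq1$, it decreases by at most $2E/M$ on $[h/M,h]$. Cauchy–Schwarz on $[0,h/M]$ and on $[h/M,h]$, followed by (10) with $s(0)=O(\tau)$, gives
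$$\int_0^ha\le2\sqrt{2Eh/M},\qquad \int_0^hg\le Ch/M.$$
Here $C$ is independent of $M$, once $N$ is large.

Thus (18) applies on $[h/M,h]$ outside a set of measure at most $Ch/(M\eta)$. On this interval, $\|w\|^2$ varies by at most $3E/M$. As the norms in $\mathcal W$ are distinct, for large $M$ all these times select the same $w_*\in\mathcal W$. Consequently,
$$\int_0^h\|w-w_*\|\le2\varepsilon'h.$$
If $w_*\ne0$, this contradicts Lemma D.1 with $t_1=0$, $t_2=h$ and threshold $U(h)$. Indeed, $U(h)\ge\|w_*\|M\tau/2\ge H\tau$ for large $M$. Hence $w_*=0$, which proves the claim.

### E.3 Between crossings

*Claim. Let $b$ avoid $\mathcal Z$ on a compact interval $I\subset[0,T]$. If $t_1\in I$, and $\|w(t_1)\|$ and $U(t_1)$ are small enough in terms of $I$, then $U\le C_I(U(t_1)+\tau)$ on the rest of $I$.*

By compactness, there is $\eta>0$ such that $g\ge\eta\|w\|$ whenever $v$ is within $2\eta$ of $b(I)$. Let $\theta$ be small. While $U\le\theta$ and $\|w\|\le\eta$, (10) and (12) give $a^2\ge c\|w\|^2/V$. Then (13) and Young's inequality yield
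$$\tfrac d{dt}\|w\|^2\le-c\|w\|^2/V+CV.$$
The right side is negative when $\|w\|=\eta$, so the bound $\|w\|\le\eta$ persists.

Put $W=(\|w\|^2+V^2)^{1/2}$. Since $\dot V=\|w\|\le W$ and $V\le W$, we obtain
$$\dot W\le-cW/V+C\le-c\,\tfrac d{dt}\log V+C.$$
Integration gives $V(t)\le C'V(t_1)$, with $C'\geq1$ independent of $\theta$. Choose $\theta=2C'(U(t_1)+\tau)$. When this is small, $C'V(t_1)<\theta$. So $U$ never reaches $\theta$ on $I$, which proves the claim.

### E.4 Passing a crossing

*Claim. Let $t_c$ be a crossing time, and suppose $U(t)\to0$ in probability for every $t<t_c$. Then $U(t_c+\delta)\to0$ in probability for some $\delta>0$.*

Let $\omega$ be the unit normal to $\mathcal Z$ at $b_0=b(t_c)$, oriented so that $\omega\cdot\dot b(t_c)>0$. Since $\omega\cdot b_0=0$ and $b_0\in\operatorname{int}\mathcal C$, the polynomial $\omega\cdot P$ is positive somewhere.

We choose small constants in this order: first $\kappa$, then $\varepsilon\le\kappa$ from Lemma D.1, then $\delta\le\varepsilon/2$. Finally, $\theta\le\delta^2$ is any sufficiently small fixed number. The constants $c,C$ below are independent of all four.

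Put $t_1=t_c-\sqrt\theta$. With probability tending to one, $U(t_1)\le\theta^2$. Then (12) and (14) give $s(t_1)\le C\theta$ and $\|w(t_1)\|^2\le C\theta^{4/3}$. Suppose that $U$ first reaches $\theta$ at a time $t_2\le t_c+\delta$. By (13), for $t\in[t_1,t_2]$,
$$\|w(t)\|^2+\int_{t_1}^ta^2\le2\int_{t_1}^tw\cdot\dot b+C\theta^{4/3}+C\delta\theta. \tag{19}$$
The right side is at most $C\theta$. Therefore $\|v-b_0\|\le C\delta$ on this interval, and (10) gives $\int_{t_1}^{t_2}g\le C\delta\theta$.

By Lemma B.2(c) and compactness of the unit sphere, there is $\eta=\eta(\varepsilon)>0$ such that
$$\|w_\perp\|\le\tfrac\varepsilon2\|w\|+g/\eta\qquad\text{whenever }\|v-b_0\|\le\eta.$$
For small $\delta$, it follows that $\int_{t_1}^{t_2}\|w_\perp\|\le\varepsilon\theta$. Lemma D.1 then forces
$$\int_{t_1}^tw\cdot\omega<\kappa\theta\qquad\text{for all }t\in[t_1,t_2].$$
By continuity of $\dot b$, for small $\delta$ and $\theta$ the bound (19) improves to
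$$\|w(t)\|^2+\int_{t_1}^ta^2\le C\kappa\theta. \tag{20}$$

The part of $[t_1,t_2]$ before $t_c+\sqrt\theta$ thus contributes at most $C\sqrt\kappa\,\theta$ to $U$. On the remaining part, transversality, (12) and (20) give, for small $\kappa$,
$$\operatorname{dist}(v(t),\mathcal Z)\ge c(t-t_c)-C\sqrt{\kappa\theta}-C\theta\ge c'(t-t_1).$$
There, (6) and (10) imply
$$\|w(t)\|\le\frac{Ca(t)}{t-t_1}\Big(\theta+\int_{t_1}^ta\Big).$$
Hardy's inequality bounds the $L^2$ norm of $(t-t_1)^{-1}\int_{t_1}^ta$ by twice that of $a$. With Cauchy–Schwarz and (20), the remaining part therefore contributes at most $C\theta^{5/4}+C\kappa\theta$. Altogether,
$$\theta=U(t_2)\le\theta^2+C\sqrt\kappa\,\theta+C\theta^{5/4}.$$
This is impossible for small $\kappa$ and $\theta$. Hence $\mathbb P(U(t_c+\delta)\ge\theta)\to0$ for every small $\theta$, which proves the claim.

### E.5 Completing the proof

**Part 1.** By E.2 and E.3, $U(t)=O(\tau)$ with probability tending to one, for each $t\le T$ before the first crossing. Section E.4 carries $U\to0$ past a crossing, and (14) allows E.3 to restart afterwards. After finitely many crossings, $U(T)\to0$ in probability. The other assertions follow from (14) and from (11) with arbitrarily small fixed $\theta$.

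**Part 2.** Take a target that is generic for every integer $T$. Since $u^*$ is integrable, the maps $X_t$ are uniformly bi-Lipschitz and $X_t(0)$ is bounded. The densities of $q_t^*$ are thus bounded below on each ball, uniformly in $t$. By the independence assumption, there are $R,\mu>0$ with
$$\mathbb E_{q_0}\big[J_\Phi J_\Phi^\top(X_t(z))\,\mathbf 1_{\|z\|\le R}\big]\succeq3\mu\,\mathrm I\qquad\text{for all }t.$$

The full residual $\mathbf r=(w,u)$ obeys $\dot{\mathbf r}=-\Gamma\mathbf r$, where $\Gamma=N^{-1}\sum_nJ_\Phi J_\Phi^\top(x^{(n)})$. By (11) and the law of large numbers, with probability tending to one the particles with $\|z^{(n)}\|\le R$ contribute at least $2\mu\mathrm I$ to $\Gamma(T)$. These particles lie in a ball independent of $T$. So there is $\ell>0$, independent of $T$, such that $\Gamma(t)\succeq\mu\mathrm I$ while $\int_T^t\|\mathbf r\|\le\ell$. By continuation, $\|\mathbf r(T)\|<\mu\ell$ implies
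$$\|\mathbf r(t)\|\le e^{-\mu(t-T)}\|\mathbf r(T)\|\qquad(t\ge T). \tag{21}$$

By part 1 and (12), $\|\mathbf r(T)\|\to\|u^*(T)\|$ in probability, and this limit tends to zero as $T\to\infty$. Thus $\int_T^\infty\|\mathbf r\|$ is arbitrarily small when first $T$ and then $N$ are large. So are, in probability, the displacements after time $T$ of $x^{(1)}$ and of $X_t(z^{(1)})$. Together with (21), this proves part 2.

**Part 3.** Here $u^*=0$, $X_t(z)=z$, and $b$ is a constant outside $\mathcal Z$. In particular, $b\ne0$. Sections E.2 and E.3 give $U(1)\le C\tau$. With (12), this yields a time in $[0,1]$ at which $\|\mathbf r\|\le C\tau$. Starting the argument for (21) at that time gives $\int_0^\infty\|\mathbf r\|\le C\tau$. Both upper bounds follow, the second from $\|\dot x\|\le C\|\mathbf r\|(1+\|x\|)^{m-1}$ by continuation.

For the lower bounds, (7) gives $\max_n\|z^{(n)}\|\le C\sqrt{\log N}$. While $t\le1$ and $U(t)\le c\tau$, with $c$ small, property (G) therefore applies to every particle. The proof of Lemma C.1 with $S$ empty then gives $w=b+O(\tau)$ and $u=O(\tau)$. Since $b\ne0$, $U$ must reach $c\tau$. Moreover, at $t=c\tau/\sqrt E$,
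$$x^{(1)}(t)-z^{(1)}=t\big(\nabla(b\cdot P)(z^{(1)})+o(1)\big)$$
in probability. The gradient is nonzero almost surely, so the order $\tau$ is attained. ∎
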